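# Designing Routes for Commuters with Different Reach: The Distance-Decay Central Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-step-central shortest path problem gives every commuter the same reach $k$. We ask what remains tractable when reach varies between commuters, or when the benefit of a route fades with distance. In our model, each node of an undirected graph with positive edge lengths has its own non-increasing benefit function, and $q$ shortest paths are chosen to maximise the total benefit. For fixed $q$ and $\varepsilon>0$, we find in polynomial time $q$ shortest paths that match the optimum once all walking distances are divided by $1+\varepsilon$. This gives a polynomial-time approximation scheme for minimising the total distance to $q$ shortest paths. Its exponent is linear in $1/\varepsilon$, which is necessary under Gap-ETH. We also determine the approximability of every fixed, non-negative, efficiently computable decay function $f$ shared by all nodes of an unweighted graph. Under ETH, the supremum of the ratios achievable in polynomial time for one route is $\lim_{\varepsilon\downarrow0}\inf_k f(\lfloor(1+\varepsilon)k\rfloor)/f(k)$. Thus power-law decay admits an approximation scheme, whereas exponential decay admits no constant ratio. The main tool is a proof that, near a well-chosen cut, shortest paths can be described at all scales simultaneously with logarithmically many bits.

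## 1 Introduction

### 1.1 Motivation

Phosavanh and Matsypura (2026) model a direct transit route as a shortest path and its catchment as the set of nodes within $k$ steps. Their algorithm has $k$ in the exponent of its running time. Their experiments suggest that making commuters willing to walk further can do the work of a longer route.

A city, however, has many values of $k$ at once. A wheelchair user, a pedestrian and a cyclist tolerate very different distances, and a gradual decline in ridership is itself a mixture of reaches. One route must serve them all. The same experiments show that the best route can move across the city when $k$ changes by one, so solving the problem separately for each $k$ does not say what to build.

We therefore ask how well direct routes can be designed for all reaches simultaneously. We show that any fixed percentage of extra reach allows a polynomial-time algorithm to match the optimum. We also show that, for a fixed decay function and under a standard complexity hypothesis, the loss incurred by withdrawing this extra reach is exactly the loss that polynomial-time algorithms cannot avoid.

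### 1.2 Related literature and problem complexity

Matsypura et al. (2023) show that a most degree-central shortest path in an unweighted graph can be found in polynomial time. Phosavanh and Matsypura (2025) treat further centrality measures. Phosavanh and Matsypura (2026) solve the $k$-step problem for one route in $O(\mathrm{diam}(G)\,|V|^{2k+4})$ time. They also prove NP-hardness when routes are measured by edge weights and reach by hops. We use the same metric for both.

Minimising the largest distance to a shortest path was studied by Dragan and Leitert (2017), who prove NP-hardness and give a 2-approximation. Bhyravarapu et al. (2023) give an approximation scheme parameterised by the feedback vertex number, and Babu et al. (2026) map out other structural parameters. For several paths, Chakraborty and Vaxès (2024) give an additive approximation on hyperbolic graphs. All of these coverage and eccentricity problems involve a single radius.

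Objectives involving many radii are standard in location theory. Examples are median paths (see Puerto et al., 2018) and gradual coverage by point facilities (Berman et al., 2003; He et al., 2026). We know of no earlier approximation scheme for such objectives over shortest paths in general graphs, even for one route.

Our algorithm borrows two ideas. We map nodes to their distances from the sources and recursively cut boxes across their longest side, as Lochet et al. (2026) do for disjoint shortest paths. Their algorithm records the edges crossing a cut, whereas ours must also describe the routes at every distance from it. To keep this description short, we use a telescoping sum of ball sizes in the manner of Fakcharoenphol et al. (2004).

On the hardness side, Couëtoux et al. (2017) rule out a constant ratio for collecting labels along a path in an acyclic digraph, unless P = NP. We need a version in which the path length is a parameter. Our proof combines a covering gadget in the style of Lund and Yannakakis (1994) with a recursive composition in the style of Halperin and Krauthgamer (2003).

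### 1.3 Our contributions and structure of the paper

Section 2 defines the problem. Section 3 describes a route at all scales and bounds the average cost of the description. Section 4 uses this bound to find cuts that are cheap at every scale. Section 5 gives the algorithm (Theorem 1). It also solves the closed $k$-step problem on unweighted graphs exactly, in polynomial time, for any fixed $k$ and any fixed number of routes. Section 6 determines the approximation threshold of a fixed decay function under ETH (Theorem 2). Section 7 gives approximation schemes for closeness objectives (Theorem 3) and shows that, under Gap-ETH, their exponent must be linear in $1/\varepsilon$ (Theorem 4). Section 8 concludes.

## 2 Problem definition and notation

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes and positive integer edge lengths, written in binary. Let $d$ be its distance function and $B(v,r)=\{u:d(u,v)\le r\}$. Logarithms have base 2.

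A *plan* is a tuple $P=(P_1,\dots,P_q)$ of shortest paths, called *routes*. Routes may overlap, and a single node counts as a path. We write $d(u,P)$ for the distance from $u$ to the nearest node of any route.

Each node $u$ has a non-increasing function $f_u:[0,\infty)\to\mathbb R$. The values $f_u(d(u,v))$, $v\in V$, are rational and listed in the input, whose encoding length is $N\ge n$. The *distance-decay central shortest path problem* is
$$
\max_P\ \sum_{u\in V}f_u\big(d(u,P)\big). \tag{1}
$$
Taking $q=1$ and $f_u(y)=\mathbf 1[y\le k]$ gives the closed $k$-step reach centrality $C_k[P]$. Taking $f_u(y)=-y$ minimises the total distance.

A *commuter* $(u,k,w)$ consists of a node, a reach and a weight $w\ge0$. If $0=k_0<\dots<k_r$ are the distances from $u$ to the nodes of $G$, we create the commuters $(u,k_i,f_u(k_i)-f_u(k_{i+1}))$ for $i<r$. For $0\le y\le k_r$,
$$
f_u(y)\ \ge\ f_u(k_r)+\sum_{i<r}\big(f_u(k_i)-f_u(k_{i+1})\big)\mathbf 1[y\le k_i], \tag{2}
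$$
with equality when $y$ is one of the $k_i$. There are fewer than $n^2$ commuters.

Throughout Sections 3–5, we fix $\varepsilon\in(0,1]$ and set $M=\lceil22/\varepsilon\rceil$. We assume $q,M\le N$, since otherwise all $2^{nq}$ tuples of node sets can be examined within the claimed running time.

We multiply all lengths and reaches by $3M$, and then replace each reach $0$ by $M$. Distinct nodes are now at least $3M$ apart, so neither of the conditions $d(u,P)\le k$ and $d(u,P)\le(1+\varepsilon)k$ is affected. The *level* of a commuter is the integer $j\ge0$ with
$$
k\le M2^j<2k. \tag{3}
$$
Let $j^*$ be the least integer with $2^{j^*}$ greater than the scaled diameter. All levels are at most $j^*=O(N)$.

## 3 Describing a route at all scales

For $0\le j\le j^*$, scan the nodes in non-increasing order of $|B(v,2^j)|$. Keep a node if it is more than $2^{j+1}$ away from all nodes kept so far, and let $Z_j$ be the set of kept nodes. The balls $B(z,2^j)$, $z\in Z_j$, are disjoint. Every node $v$ has a representative $\pi_j(v)\in Z_j$ with
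$$
d(v,\pi_j(v))\le2^{j+1},\qquad |B(\pi_j(v),2^j)|\ge|B(v,2^j)|.
$$
Because of the scaling, $Z_0=V$ and $\pi_0$ is the identity.

Fix the first nodes $s_1,\dots,s_q$ of the routes. For route $i$, the *position* of a node $v\in V$ is $d(s_i,v)$. Let $0=x_0<\dots<x_m$ be the distinct positions. Each route has its own variables, of two kinds.

- The *steps* $y_0,\dots,y_m$ take labels in $V$ and have level $0$.
- A *cell* of level $j\in\{0,\dots,j^*\}$ is an interval $D=[a2^j,(a+1)2^j)$, $a\in\mathbb Z$, that contains a position. It has length $|D|=2^j$ and takes a label $z_D\in Z_j\cup\{\bot\}$.

The cells of a route form a tree under inclusion, in which each cell has at most two children. A labelling is *valid* if it satisfies the following constraints.

- **(C1)** $y_0=s_i$. For each $\ell\ge1$, either $y_\ell=y_{\ell-1}$, or $y_\ell$ has position $x_\ell$ and is joined to $y_{\ell-1}$ by an edge whose length is the difference of their positions.
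- **(C2)** The level-0 cell $D$ containing $x_\ell$ has $z_D\in\{\bot,y_\ell\}$.
- **(C3)** If $D$ has level $j\ge1$ and $z_D\ne\bot$, then some child $D'$ has $z_{D'}\ne\bot$ and $d(z_D,z_{D'})\le4\cdot2^j$.

Let $H$ be the graph that joins two variables when they occur in a common constraint. It has $q$ components and maximum degree at most 4.

A full or partial labelling *serves* a commuter $(u,k,w)$ of level $j$ if some cell of level $j$ has a label $z\ne\bot$ with $d(u,z)\le k+3\cdot2^j$.

**Lemma 1.** *The steps of a valid labelling define a plan $Q$, and every served commuter satisfies $d(u,Q)\le(1+\varepsilon)k$.*

*Proof.* By (C1), the distinct step labels of route $i$ form a path from $s_i$ whose length is the position of its last node. This is a shortest path. By (C2) and (C3), every node labelling a level-$j$ cell is within $\sum_{h=1}^j4\cdot2^h<8\cdot2^j$ of $Q$. A served commuter is therefore within $k+11\cdot2^j$ of $Q$, and $11\cdot2^j<22k/M\le\varepsilon k$ by (3). ∎

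Conversely, a plan $P$ with these sources has a *canonical labelling*. Let $y_\ell$ be the last node of $P_i$ with position at most $x_\ell$. Call a cell $D$ of route $i$ *visited* if some node of $P_i$ has its position in $D$. For a visited cell of level $j$, let $p_D$ be such a node with the largest ball of radius $2^j$, and set $z_D=\pi_j(p_D)$. All other cells receive $\bot$. For every node $v$ of $P_i$ with position in $D$,
$$
d(v,z_D)\le3\cdot2^j,\qquad |B(z_D,2^j)|\ge|B(v,2^j)|. \tag{4}
$$
For every visited child $D'$ of $D$, the triangle inequality through $p_{D'}$ gives $d(z_D,z_{D'})\le4\cdot2^j$. Hence the canonical labelling is valid.

Writing out a label takes about $\log n$ bits. We can do better when the label of the parent is known. Let $D$ be a visited cell of level $j<j^*$ whose parent has label $z$. Sort $Z_j\cap B(z,8\cdot2^j)$ by non-increasing $|B(\cdot,2^j)|$, breaking ties in a fixed way, and let $\mathrm{rk}(D)$ be the rank of $z_D$ in this list. For all other cells, let $\mathrm{rk}(D)=1$.

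The *cost* of a cell is $c(D)=1+\log\mathrm{rk}(D)$, the cost of a step is $\log N$, and the cost of a set of variables is the sum of their costs. The next lemma says that, on average along a route, all scales together cost only a constant times as much as naming one node.

**Lemma 2.** *For every route and every bounded interval $J$, the cells of that route satisfy*
$$
\sum_{D\subseteq J}|D|\,c(D)\le8|J|\log n .
$$

*Proof.* Let $D$ be a visited cell of level $j<j^*$ whose parent has label $z$, and let $v$ be any node of the route with position in $D$. Consider the balls of radius $2^j$ around the first $\mathrm{rk}(D)$ members of the sorted list. They are disjoint, and by (4) each is at least as large as $B(v,2^j)$. They lie in $B(z,9\cdot2^j)$, and (4) applied to the parent gives $d(v,z)\le6\cdot2^j$. Therefore,
$$
\mathrm{rk}(D)\le\frac{|B(v,2^{j+4})|}{|B(v,2^j)|}.
$$
The visited cells containing a given real number $x$ are nested, so the same $v$ works for all of them. The logarithms telescope, and $\sum_{D\ni x}\log\mathrm{rk}(D)\le4\log n$. Integrating over $x\in J$ gives
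$$
\sum_{D\subseteq J}|D|\log\mathrm{rk}(D)\le4|J|\log n .
$$

It remains to bound $\sum_{D\subseteq J}|D|$. Level $j$ contributes at most $\min\{|J|,n2^j\}$, and nothing if $2^j>|J|$. At most $\log n+1$ levels satisfy $|J|/n<2^j\le|J|$, and the lower levels contribute at most $2|J|$ in total. The sum in the lemma is thus at most $|J|(5\log n+3)\le8|J|\log n$. ∎

We encode a partial labelling as follows. Call a labelled cell *loose* if it has no labelled parent. For each labelled step and each loose cell, write its name and label in $O(\log N)$ bits. Then proceed downwards from the loose cells. For each child, record whether it is labelled and whether its label is $\bot$. If the label is a node, record its rank in a self-delimiting code of $O(1+\log\mathrm{rk})$ bits.

Such strings can be decoded in polynomial time without knowing $P$. The restriction of the canonical labelling to a set $A$ with $p$ loose cells is encoded in
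$$
O\big(1+c(A)+p\log N\big)\text{ bits}. \tag{5}
$$

## 4 Cuts with short descriptions

We continue with a fixed plan $P$ and its canonical labelling. Equip $\mathbb R^q$ with the maximum norm, and let $\phi(v)=(d(s_1,v),\dots,d(s_q,v))$, so that $\|\phi(u)-\phi(v)\|\le d(u,v)$.

Define $\gamma_i:[0,\infty)\to\mathbb R^q$ by $\gamma_i(d(s_i,v))=\phi(v)$ for $v\in P_i$, with linear interpolation in between. Beyond the end of $P_i$, let coordinate $i$ grow at unit speed and keep the others constant. Then $\gamma_i$ is 1-Lipschitz, and coordinate $i$ of $\gamma_i(x)$ equals $x$.

Each commuter and each variable has a *span* in $\mathbb R^q$.

- For a commuter $(u,k,w)$, it is the closed cube of radius $k$ around $\phi(u)$.
- For a cell $[x,x+2^j)$ of route $i$, it is the closed cube of radius $3M2^j$ around $\gamma_i(x)$.
- For a step $y_\ell$ of route $i$, it is $\gamma_i([x_\ell,x_{\ell+1}])$, where $x_{m+1}=x_m+3M$.

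The spans of commuters are known to the algorithm. The spans of variables are used only in the analysis.

**Lemma 3.**

*(a) The span of a cell lies in the span of its parent. Variables adjacent in $H$ have intersecting spans.*

*(b) The span of a commuter or variable of level $j$ is connected and has diameter at least $M2^j$.*

*(c) A commuter with $d(u,P)\le k$ is served by a cell of its level whose span contains the commuter's span.*

*Proof.* The centre of the span of a level-$j$ cell is within $2^j$ of the centres for its parent and its sibling. The spans of $y_{\ell-1}$, $y_\ell$ and the level-0 cell at $x_\ell$ all contain $\gamma_i(x_\ell)$. This proves (a). Part (b) follows from (3) and from $x_{\ell+1}-x_\ell\ge3M$.

For (c), take $v\in P_i$ with $d(u,v)\le k$, and let $D$ be the cell of route $i$ at the commuter's level $j$ that contains the position of $v$. By (4), $D$ serves the commuter. The centre of its span is within $k+2^j$ of $\phi(u)$, and $2k+2^j\le3M2^j$. ∎

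A *box* $R$ is a product of $q$ bounded open intervals. We write $\overline R$ for its closure, $\partial R$ for its boundary and $L(R)$ for its longest side length. A variable of level $j$ is *small* for $R$ if $M2^j\le L(R)$. For $F\subseteq\overline R$, let $S_R(F)$ be the set of small variables whose spans meet $F$.

Set $\beta=1200\,qM\log N$. A box is *good* if each of its $2q$ closed faces $F$ satisfies $c(S_R(F))\le\beta$.

**Lemma 4.** *Let $R$ be a good box with $L=L(R)\ge M$. There is a cross-section $F$ of $\overline R$, perpendicular to a longest side and through its middle third, that cuts $R$ into two good boxes. Moreover, the restrictions of the canonical labelling to $S_R(\partial R)$ and to $S_R(\partial R\cup F)$ have encodings of at most $b$ bits, where $b=O(q^2M\log N)$ does not depend on $P$ or $R$.*

*Proof.* Choose $F$ uniformly at random in the middle third. Fix a route $i$, and let $J$ be side $i$ of $\overline R$.

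If a small cell $D$ of this route has a span meeting $\overline R$, then its left end is within $3M|D|\le3L$ of $J$. All such cells therefore lie in one interval of length $8L$. The span of $D$ meets $F$ with probability at most $6M|D|/(L/3)$. By Lemma 2, the expected cost of the cells of route $i$ in $S_R(F)$ is at most
$$
\frac{18M}{L}\cdot8\cdot8L\log n=1152M\log n .
$$

The span of a step $y_\ell$ can meet $F$ only if $[x_\ell,x_{\ell+1}]$ meets $J$. At most two of these intervals meet $J$ without lying inside it. Those inside $J$ have total length at most $L$, and each corresponding span meets $F$ with probability at most $3(x_{\ell+1}-x_\ell)/L$. The steps thus contribute at most $5\log N$ in expectation.

Summing over the routes shows that some $F$ has $c(S_R(F))\le\beta$. Every face of a new box lies in $F$ or in a face of $R$, and a variable that is small for a new box is small for $R$. Hence both new boxes are good.

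Finally, each of the two sets in the statement costs at most $(2q+1)\beta$. By Lemma 3(a), a loose cell of either set has level $j^*$ or has a parent that is not small. Cells of the latter kind share one level and have length greater than $L/(2M)$, so each route has at most $16M$ of them. The bound on $b$ follows from (5). ∎

## 5 Finding distance-decay central shortest paths

We search over all partial labellings with short encodings. Let $\mathcal L$ be the set of partial labellings encoded by at most $b$ bits. For a box $R$, let $K(R)$ be the set of commuters whose spans lie in $R$. Each of the $2q$ faces imposes a threshold on the commuters, so there are at most $n^{4q}$ such sets, and they can be listed in $N^{O(q)}$ time.

A *state* is a triple $\sigma=(K,\alpha,U)$, where $K$ is one of these sets, $\alpha\in\mathcal L$, and $U$ is a union of components of $H-\operatorname{dom}\alpha$. The set $K$ holds the commuters still to be counted, and $U$ holds the variables still to be labelled. The *initial state* has all commuters, the empty labelling and all variables.

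A *split* of $\sigma$ consists of some $\hat\alpha\in\mathcal L$ and states $\sigma_1=(K_1,\alpha_1,U_1)$ and $\sigma_2=(K_2,\alpha_2,U_2)$ such that:

1. $\hat\alpha$ extends $\alpha$, $\alpha_1$ and $\alpha_2$, and $\operatorname{dom}\hat\alpha\subseteq\operatorname{dom}\alpha\cup U$;
2. $\hat\alpha$ satisfies every constraint all of whose variables it labels;
3. $U\setminus\operatorname{dom}\hat\alpha$ is the disjoint union of $U_1$ and $U_2$;
4. $K_1$ and $K_2$ are disjoint subsets of $K$.

Its *gain* is the weight of the commuters in $K\setminus(K_1\cup K_2)$ that $\hat\alpha$ serves.

> **Algorithm 1: Finding distance-decay central shortest paths**
>
> **Input:** Graph $G$, commuters, $\varepsilon$ and sources $s_1,\dots,s_q$.
>
> **Output:** A plan $Q$.
>
> 1. List all states. Set $\mathrm{val}_0(K,\alpha,U)$ to $0$ if $U=\emptyset$, and to $-\infty$ otherwise.
> 2. For $h=1,\dots,h^*:=q(2j^*+7)$ and each state $\sigma$, let $\mathrm{val}_h(\sigma)$ be the maximum of $\mathrm{val}_{h-1}(\sigma)$ and of $\text{gain}+\mathrm{val}_{h-1}(\sigma_1)+\mathrm{val}_{h-1}(\sigma_2)$ over all splits of $\sigma$.
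> 3. Trace the maximising choices from the initial state, merge their labellings, and return the plan defined by the steps.

**Lemma 5.** *If $\mathrm{val}_h(K,\alpha,U)$ is finite, then tracing it gives an extension of $\alpha$ to $\operatorname{dom}\alpha\cup U$ that satisfies every constraint involving a variable of $U$ and serves commuters of $K$ of total weight at least $\mathrm{val}_h(K,\alpha,U)$.*

*Proof.* We use induction on $h$, the case $h=0$ being immediate. Suppose that the value comes from a split. The extensions for $\sigma_1$ and $\sigma_2$ agree with $\hat\alpha$ on $\operatorname{dom}\alpha_1$ and $\operatorname{dom}\alpha_2$, respectively. The sets $U_1$, $U_2$ and $\operatorname{dom}\hat\alpha$ are pairwise disjoint, so the three labellings merge into one labelling of $\operatorname{dom}\alpha\cup U$.

A constraint involving $U$ has all its variables in this set. It holds by induction if it involves $U_1$ or $U_2$, and by condition 2 otherwise. By condition 4, no commuter is counted twice. ∎

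**Lemma 6.** *For every plan $P$ with the given sources, $\mathrm{val}_{h^*}$ of the initial state is at least the weight of the commuters with $d(u,P)\le k$.*

*Proof.* The open cube of side $10M2^{j^*}$ centred at the origin contains all spans, so it is good. Cut it recursively by Lemma 4 until all sides are shorter than $M$. Each cut reduces a side of length at least $M$ to at most two thirds of that length. The depth of the recursion is therefore at most $h^*$.

For a box $R$ in the recursion, let $\alpha_R$ be the canonical labelling restricted to $S_R(\partial R)$. Let $U(R)$ be the set of variables whose spans lie in $R$, and put $\sigma(R)=(K(R),\alpha_R,U(R))$. At the root, this is the initial state. At a leaf, no variable is small, and all three parts are empty by Lemma 3(b).

We check that $\sigma(R)$ is a state when $R$ is not a leaf. Lemma 4 gives $\alpha_R\in\mathcal L$, and $U(R)$ is disjoint from $S_R(\partial R)$. Every neighbour of a variable in $U(R)$ is small. Indeed, a level-$j$ cell in $U(R)$ forces $L(R)>6M2^j$ and has neighbours of level at most $j+1$, while a step has only neighbours of level $0$. If the neighbour is not in $U(R)$, its connected span meets both $R$ and the complement of $R$, and hence meets $\partial R$. Thus $U(R)$ is a union of components of $H-\operatorname{dom}\alpha_R$.

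Suppose that $F$ cuts $R$ into $R_1$ and $R_2$, and let $\hat\alpha\in\mathcal L$ be the canonical labelling restricted to $S_R(\partial R\cup F)$. Both $\partial R_1$ and $\partial R_2$ lie in $\partial R\cup F$, and a span that meets $F$ but not $\partial R$ lies in $R$. This gives condition 1. Condition 2 holds because the canonical labelling is valid. A span inside $R$ either meets $F$ or lies in exactly one of $R_1$ and $R_2$, and all variables of $U(R)$ are small. This gives conditions 3 and 4. Hence $\hat\alpha$, $\sigma(R_1)$ and $\sigma(R_2)$ form a split of $\sigma(R)$.

Each commuter belongs to $K(R)\setminus(K(R_1)\cup K(R_2))$ for exactly one $R$, and its span then meets $F$. If $d(u,P)\le k$, the cell given by Lemma 3(c) also has a span meeting $F$. That cell is small, by Lemma 3(b) applied to the commuter. It is therefore labelled by $\hat\alpha$, and the commuter counts towards the gain. ∎

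**Theorem 1.** *For every $q\ge1$ and $\varepsilon\in(0,1]$, one can find in $N^{O(q^2/\varepsilon)}$ time a plan $Q$ with*
$$
\sum_{u\in V}f_u\!\left(\frac{d(u,Q)}{1+\varepsilon}\right)\ \ge\ \max_P\sum_{u\in V}f_u\big(d(u,P)\big).
$$

*Proof.* Run Algorithm 1 for all $n^q$ choices of sources, and keep the run in which the initial state has the largest value. By Lemmas 1, 5 and 6, the commuters with $d(u,Q)\le(1+\varepsilon)k$ weigh at least as much as those with $d(u,P)\le k$, for every plan $P$. The inequality follows from (2).

There are at most $2^{b+1}$ labellings in $\mathcal L$. Each labels at most $b$ variables, whose removal leaves at most $4b+q$ components of $H$. The numbers of states and splits are therefore $n^{O(q)}2^{O(b)}=N^{O(q^2/\varepsilon)}$, and $h^*$ is polynomial in $N$. ∎

**Corollary 1.** *On an unweighted graph, if every $f_u$ is constant on the integers greater than some integer $k\ge1$, then Problem (1) can be solved exactly in $N^{O(q^2k)}$ time. In particular, $q$ shortest paths with the largest joint closed $k$-step neighbourhood can be found in $n^{O(q^2k)}$ time.*

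*Proof.* Take $\varepsilon=1/(k+1)$. Before scaling, every commuter of positive weight has an integer reach $k'\le k$, and $(1+\varepsilon)k'<k'+1$. Every such commuter that is served is therefore within its original reach. ∎

## 6 The case of a common decay function

We now let $G$ be unweighted and allow no extra reach. A *decay function* is a non-increasing function $f:\{0,1,2,\dots\}\to\mathbb Q_{\ge0}$ such that $f(0)>0$ and $f(k)$ is computable in time polynomial in $k$. We fix $f$ and maximise $C_f(P)=\sum_uf(d(u,P))$. Define
$$
\theta_f(\varepsilon)=\inf_{k:\,f(k)>0}\frac{f(\lfloor(1+\varepsilon)k\rfloor)}{f(k)},\qquad
\theta_f=\lim_{\varepsilon\downarrow0}\theta_f(\varepsilon)=\sup_{\varepsilon>0}\theta_f(\varepsilon).
$$

Our lower bounds pass through an auxiliary problem. A *target system* is a connected unweighted graph $\Gamma$ with a non-empty list of non-empty node sets, called *targets*. Its *coverage*, written $\mathrm{cov}$, is the largest fraction of the targets met by one shortest path.

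> **Gap-Cover($\delta$)**
>
> INSTANCE: A target system and a positive integer $T\ge\mathrm{diam}(\Gamma)$, with $\mathrm{cov}=1$ or $\mathrm{cov}\le\delta$.
>
> QUESTION: Is $\mathrm{cov}=1$?

The Exponential Time Hypothesis (ETH) asserts that, for some $\zeta>0$, 3-SAT with $\nu$ variables has no $O(2^{\zeta\nu})$-time algorithm. A *projection game* is a bipartite multigraph on vertices $1,\dots,t$, with an alphabet $\Sigma$ and a map $\psi_e:\Sigma\to\Sigma$ for each left-to-right edge $e=(i,i')$. An assignment $\lambda$ of symbols to vertices satisfies $e$ if $\psi_e(\lambda_i)=\lambda_{i'}$.

We use the following known result. It follows from Guruswami et al. (2024, Theorem 1.2) by the standard constraint–variable construction and parallel repetition (Rao, 2011).

**Fact.** *Assume ETH, and fix $\eta\in(0,1)$. No algorithm with running time $g(t)\cdot\mathrm{size}^{O(1)}$, for computable $g$, distinguishes satisfiable projection games from those in which every assignment satisfies at most an $\eta$ fraction of the edges.*

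**Lemma 7.** *Assume ETH, and fix $\delta\in(0,1)$. Gap-Cover($\delta$) has no algorithm with running time $g(T)\cdot\mathrm{size}^{O(1)}$ for computable $g$.*

*Proof.* Let $m=\lceil4/\delta\rceil$ and $\kappa=2^{-2m-1}$, and choose $r$ with $(1-\kappa)^r\le\delta/4$. Take a game from the Fact with $\eta=1/(2m^2)$. Fix a $2m$-wise independent family of functions $\chi:\Sigma\to\{0,1\}$. The usual construction from polynomials over a binary field has size $|\Sigma|^{O(m)}$.

A *test* is a pair $(e,\chi)$ with $e=(i,i')$. It *accepts* the vertex–symbol pairs $(i,x)$ with $\chi(\psi_e(x))=0$ and the pairs $(i',x)$ with $\chi(x)=1$. View an assignment as a set of $t$ such pairs. Tests have three properties.

1. A uniformly random test accepts one pair of any given assignment in expectation.
2. Every test accepts exactly one pair of a satisfying assignment.
3. In a no-instance, given at most $m$ assignments, a random test accepts no pair of any of them with probability at least $\kappa$.

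The first two are immediate. For the third, combine the left half of one assignment with the right half of another, in at most $m^2$ ways. At least half of the edges are satisfied by none of these combinations. For such an edge, the projected left symbols and the right symbols form disjoint sets of total size at most $2m$. With probability at least $2^{-2m}$, $\chi$ equals 1 on the first set and 0 on the second.

If some test accepts no pair at all, the game is unsatisfiable and we stop. Otherwise, we build a target system as follows.

- The nodes of $\Gamma$ are the sequences $((i_1,x_1),\dots,(i_r,x_r))$ of vertex–symbol pairs.
- Nodes with the same word $i_1\cdots i_r$ form a *layer*. Each layer is a clique, and the $T=t^r$ layers are ordered lexicographically.
- Nodes in consecutive layers are adjacent if their symbols agree along the longest common prefix of their words.
- Each sequence of tests $(\tau_1,\dots,\tau_r)$ gives a target, consisting of the nodes for which $\tau_h$ accepts $(i_h,x_h)$ for every $h$.

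Since $m$ and $r$ are constants, this takes polynomial time.

Every node has a neighbour in each adjacent layer. Nodes that are $p$ layers apart are thus at distance at most $p+1$, and the diameter is at most $T$. It follows that a shortest path never reverses direction between layers and uses at most one edge inside a layer. Its nodes therefore lie on two *traversals*, by which we mean paths with exactly one node in each layer.

If the game is satisfiable, using the satisfying symbols everywhere gives a traversal. It is a shortest path, and it meets every target by property 2.

Now fix a traversal in a no-instance. The layers whose words start with a given non-empty prefix $\omega$ are consecutive. On all of them, the traversal therefore uses the same symbol $x(\omega)$ in place $|\omega|$. Draw $\tau_1,\dots,\tau_r$ independently and uniformly. Call a word $i_1\cdots i_h$ *alive* if $\tau_l$ accepts $(i_l,x(i_1\cdots i_l))$ for every $l\le h$. Let $X_h$ be the number of alive words of length $h$, with $X_0=1$. The traversal meets the random target exactly when $X_r\ge1$.

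Each alive word $\omega$ of length less than $r$ defines an assignment $i\mapsto x(\omega i)$. By property 1, $(X_h)$ is a non-negative martingale, so it reaches $m$ or more with probability at most $1/m$. By property 3, whenever $X_h<m$, the conditional probability that $X_{h+1}=0$ is at least $\kappa$. Hence
$$
\Pr[X_r\ge1]\le1/m+(1-\kappa)^r\le\delta/2 .
$$
As every shortest path lies on two traversals, $\mathrm{cov}\le\delta$. ∎

The next lemma converts coverage into a statement about the distances of almost all nodes.

**Lemma 8.** *Consider a target system of diameter at most $T$, where $T\ge1$, and positive integers $a,k,W$ with $k>3aT$. In time polynomial in its size, $k$ and $W$, one can construct an unweighted graph $G$, with $n$ nodes and diameter at most $4k$, such that:*

*(a) if $\mathrm{cov}=1$, some shortest path is within distance $k$ of all but at most $n/W$ nodes;*

*(b) for every shortest path $Q$, at most $2n/W$ nodes have $d(u,Q)<k$, and at most $(\mathrm{cov}+2/W)n$ nodes have $d(u,Q)<k+a$.*

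*Proof.* Replace each edge of $\Gamma$ by a path of length $6a$. For each target, create $5kW$ *hubs*, and join each of them to every node of the target by a new path of length $k-1$. Let $n_0$ be the number of nodes so far, and attach $n_0$ new *leaves* to each hub. Then $n_0\le n/W$. A *gadget* consists of a hub, its leaves and the interior nodes of its paths.

Passing through a gadget costs $2(k-1)\ge6aT$. Distances between original nodes are therefore exactly $6a$ times their distances in $\Gamma$. Every node is within $k$ of an original node, so the diameter is at most $2k+6aT\le4k$. For (a), subdivide a shortest path that meets all targets. It is within $k$ of every leaf.

For (b), note that $Q$ has at most $5k$ nodes, so the gadgets it meets contain at most $n/W$ leaves. Discard these leaves and the $n_0$ other nodes, at most $2n/W$ nodes in all. A remaining leaf $u$ belonging to a target $S$ has
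$$
d(u,Q)\ge k+\min_{v\in S}d(v,Q).
$$
This proves the first claim.

Let $v_1,\dots,v_p$ be the original nodes at distance less than $a$ from $Q$. Choose a nearest node of $Q$ for each, and index them in the order of these nearest nodes along $Q$. Since $Q$ is a shortest path, for $h<i<l$ we have
$$
0\le d(v_h,v_i)+d(v_i,v_l)-d(v_h,v_l)<6a .
$$
The middle expression is a multiple of $6a$, so it vanishes. Thus $d(v_1,v_p)=\sum_{i<p}d(v_i,v_{i+1})$, and these nodes lie on one shortest path of $\Gamma$. They meet at most a $\mathrm{cov}$ fraction of the targets, which proves the second claim. ∎

**Theorem 2.** *Fix a decay function $f$, and consider maximising $C_f$ on unweighted graphs.*

*(a) For every fixed $q$ and $\rho<\theta_f$, a plan of value at least $\rho$ times the optimum can be found in polynomial time. If $f$ is eventually constant, an optimal plan can be found in polynomial time.*

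*(b) Assume ETH, and let $q=1$. No polynomial-time algorithm guarantees a ratio $\rho>\theta_f$. If $f$ is not eventually constant, no polynomial-time algorithm is exact.*

*Proof.* (a) Choose $\varepsilon\in(0,1]$ with $\theta_f(\varepsilon)\ge\rho$, and apply Theorem 1 with $f_u(y)=f(\lceil y\rceil)$. For $k=\lceil d(u,Q)/(1+\varepsilon)\rceil$, we have $d(u,Q)\le\lfloor(1+\varepsilon)k\rfloor$, and so $f(d(u,Q))\ge\theta_f(\varepsilon)f(k)$. Summing over $u$ gives the ratio. The exact case is Corollary 1.

(b) Apply Lemma 8 to an instance of Gap-Cover($\delta$), with parameters chosen below. The optimum, divided by $n$, is
$$
\begin{aligned}
&\text{at least } f(k)-f(0)/W &&\text{if }\mathrm{cov}=1,\\
&\text{at most } f(k+a)+\delta\big(f(k)-f(k+a)\big)+4f(0)/W&&\text{if }\mathrm{cov}\le\delta .
\end{aligned}\tag{6}
$$
The second bound uses $f(y)\le f(k+a)+(f(k)-f(k+a))\mathbf 1[y<k+a]+f(0)\mathbf 1[y<k]$.

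Suppose that a ratio $\rho\in(\theta_f,1]$ is achievable. We may take $\rho$ to be rational. Fix a rational $\delta>0$ with $\theta_f<\rho-2\delta$. Given $T$, we have $\theta_f(1/(4T))\le\theta_f$, so a search finds $k$ with
$$
f(k+a)<(\rho-2\delta)f(k),\qquad\text{where } a=\lfloor k/(4T)\rfloor .
$$
Necessarily $f(k)>0$, $a\ge1$ and $k>3aT$. Take $W>5f(0)/(\delta f(k))$. Then $\rho$ times the first bound in (6) exceeds the second, so the algorithm decides the instance. The numbers $a$, $k$ and $W$ are computable from $T$ alone, which contradicts Lemma 7.

If $f$ is not eventually constant, take $\delta=1/2$, $a=1$, some $k>3T$ with $\Delta=f(k)-f(k+1)>0$, and $W>10f(0)/\Delta$. The first bound in (6) then exceeds the second, so an exact algorithm gives the same contradiction. ∎

Table 1 lists some consequences.

| Decay function $f(y)$ | $\theta_f$ | Polynomial-time guarantee |
|---|---|---|
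| $\mathbf 1[y\le k]$, $k$ fixed | $1$ | exact solution |
| $(1+y)^{-p}$, $p$ a positive integer | $1$ | approximation scheme, but no exact solution |
| $2^{-\lfloor\log(1+y)\rfloor}$ | $1/2$ | every ratio below $1/2$, and none above |
| $2^{-y}$ | $0$ | no positive constant ratio |

**Table 1.** One route on unweighted graphs. The negative statements assume ETH.

**Remark 1.** Lemmas 7 and 8, with $a=1$ and $k=3T+1$, show under ETH that $C_k[P]$ has no polynomial-time constant-ratio approximation when $k$ is part of the input. The extra reach in Theorem 1 therefore cannot be exchanged for a constant-factor loss in coverage.

**Remark 2.** For $f(y)=2^{-y}$, truncating $f$ at $\lceil\log(n/\varepsilon)\rceil$ and applying Corollary 1 gives ratio $1-\varepsilon$ in quasi-polynomial time. Theorem 2(b) thus cannot be strengthened to NP-hardness unless NP has quasi-polynomial algorithms.

## 7 Connection to closeness-central shortest paths

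Let nodes have rational weights $w_u\ge0$, and let $\omega_1\ge\dots\ge\omega_n\ge0$ be rational coefficients. For a plan $P$, put $\xi_u=w_ud(u,P)$, and sort these values as $\xi_{(1)}\ge\dots\ge\xi_{(n)}$. The *ordered median* of $P$ is $\sum_\ell\omega_\ell\xi_{(\ell)}$. Equal coefficients give the total weighted distance, which underlies classical closeness centrality. The choice $\omega=(1,0,\dots,0)$ gives weighted eccentricity.

**Theorem 3.** *On graphs with positive integer edge lengths, a plan of $q$ shortest paths whose ordered median is at most $1+\varepsilon$ times the minimum can be found in $N^{O(q^2/\varepsilon)}$ time, for every $\varepsilon\in(0,1]$ and all non-increasing, non-negative coefficients.*

For the total weighted distance, this is Theorem 1 with $f_u(y)=-w_uy$. For the general case, we use the threshold guessing of Byrka et al. (2018) and Chakrabarty and Swamy (2019).

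*Proof.* We may assume that $1/\varepsilon$ is an integer, and that it is at most $n$, since otherwise enumeration is fast enough. Let $\mathrm{top}_\ell(\xi)$ be the sum of the $\ell$ largest entries of $\xi$. The objective is $\sum_\ell(\omega_\ell-\omega_{\ell+1})\,\mathrm{top}_\ell(\xi)$, where $\omega_{n+1}=0$.

Round the index of each $\mathrm{top}_\ell$ up to the set $\Lambda=\{\min(n,\lfloor(1+\varepsilon)^i\rfloor):i\ge0\}$. This increases each term by a factor of at most $1+\varepsilon$. It remains to minimise $\Phi(\xi)=\sum_{\ell\in\Lambda}\mu_\ell\,\mathrm{top}_\ell(\xi)$, where $\mu_\ell\ge0$ and $|\Lambda|=O(\varepsilon^{-1}\log n)$.

Let $\xi^*$ come from a plan minimising $\Phi$, and let $A=\xi^*_{(1)}$. Let $t_\ell$ be the least number of the form $(1+\varepsilon)^i\varepsilon A/n$, $i\ge0$, that is at least $\xi^*_{(\ell)}$. There are at most $n^2$ candidates for $A$. Given $A$, the sequence $(t_\ell)_{\ell\in\Lambda}$ is monotone and ranges over $O(\varepsilon^{-1}\log n)$ values. We can therefore try all $n^{O(1/\varepsilon)}$ possibilities and keep the best plan found.

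Write $y^+=\max\{y,0\}$. Every vector $\xi$ satisfies $\mathrm{top}_\ell(\xi)\le\ell t_\ell+\sum_u(\xi_u-t_\ell)^+$, while for the correct guess
$$
\ell t_\ell+\sum_u(\xi^*_u-t_\ell)^+\le\mathrm{top}_\ell(\xi^*)+\ell\big(t_\ell-\xi^*_{(\ell)}\big)\le(1+2\varepsilon)\,\mathrm{top}_\ell(\xi^*).
$$
Apply Theorem 1 with $f_u(y)=-\sum_{\ell\in\Lambda}\mu_\ell(w_uy-t_\ell)^+$. By the two inequalities, the resulting vector $\xi$ has $\Phi(\xi/(1+\varepsilon))\le(1+2\varepsilon)\Phi(\xi^*)$. The overall ratio is at most $(1+\varepsilon)^2(1+2\varepsilon)$, and rescaling $\varepsilon$ completes the proof. ∎

Our last result uses Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It asserts that the following holds for some $\eta,\zeta\in(0,1)$. For 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses, no $O(2^{\zeta\nu})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.

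**Theorem 4.** *Assume Gap-ETH. There is a constant $c_0>0$ such that, for every sufficiently small $\varepsilon>0$, no $O(n^{c_0/\varepsilon})$-time algorithm approximates the minimum total distance to one shortest path within $1+\varepsilon$, even on unweighted graphs.*

*Proof.* Let $t=\lfloor\eta/(28\varepsilon)\rfloor$. Take two copies of the formula on disjoint variables, and divide the variables of each into $t$ groups of size at most $\lceil\nu/t\rceil$. Arrange the $2t$ groups in a row. The graph $\Gamma$ has one layer for each group and one node for each truth assignment of that group. Nodes are adjacent if their layers are equal or consecutive. Each clause gives a target, consisting of the nodes that make one of its literals true.

If the formula is satisfiable, then $\mathrm{cov}=1$. Any shortest path either has at most one node per layer or is a single edge inside a layer. In at least one copy it thus selects at most one assignment per group. A no-instance therefore has $\mathrm{cov}\le1-\eta/2$.

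Apply Lemma 8 with $T=2t$, $a=1$, $k=7t$ and $W=\lceil100k/\eta\rceil$. In a yes-instance, the minimum total distance is at most
$$
n(k+4k/W)\le n(k+0.04\eta).
$$
In a no-instance, it is at least
$$
n\big(k(1-2/W)+\eta/2-2/W\big)\ge n(k+0.46\eta).
$$
Since $\varepsilon k\le\eta/4$, a $(1+\varepsilon)$-approximation separates the two cases.

For fixed $\varepsilon$, both $n$ and the construction time are $2^{O(\varepsilon\nu)}\nu^{O(1)}$, where the constant in $O(\varepsilon\nu)$ does not depend on $\varepsilon$. If $c_0$ and $\varepsilon$ are small enough, the total time is $O(2^{\zeta\nu})$, contradicting Gap-ETH. ∎

## 8 Conclusion

We have studied central shortest paths when commuters differ in how far they will travel. For any fixed number of routes, an arbitrarily small fixed proportion of extra reach allows the optimum to be matched in polynomial time. This yields approximation schemes for total distance, ordered medians with non-increasing coefficients, and power-law decay. Without extra reach, and under ETH, the approximability of a fixed decay function for one route on unweighted graphs is determined by its steepest relative drop over short relative distances. The choice between power-law and exponential decay therefore changes the complexity of the planning problem.

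The constants in our exponent are large, and we make no claim that Algorithm 1 is practical. Two questions remain open. The first is whether the factor $q^2$ in the exponent can be reduced to $q\log q$, as Lochet et al. (2026) sketch for disjoint shortest paths. The second is whether the total-distance problem has a scheme with running time $g(\varepsilon)n^{O(1)}$ on planar street networks, to which our lower bound does not apply.

## References

Babu, A., Jacob, A., Kumar, H., and Sandeep, R. B. (2026). Eccentricity Shortest Path: the structural parameter landscape. arXiv:2610.20769.

Berman, O., Krass, D., and Drezner, Z. (2003). The gradual covering decay location problem on a network. *European Journal of Operational Research*, 151.

Bhyravarapu, S., Jana, S., Kanesh, L., Saurabh, S., and Verma, S. (2023). Parameterized algorithms for eccentricity shortest path problem. *IWOCA*.

Byrka, J., Sornat, K., and Spoerhase, J. (2018). Constant-factor approximation for ordered $k$-median. *STOC*.

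Chakrabarty, D. and Swamy, C. (2019). Approximation algorithms for minimum norm and ordered optimization problems. *STOC*.

Chakraborty, D. and Vaxès, Y. (2024). Additive approximation algorithm for geodesic centers in $\delta$-hyperbolic graphs. arXiv:2404.03812.

Couëtoux, B., Nakache, E., and Vaxès, Y. (2017). The maximum labeled path problem. *Algorithmica*, 78.

Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, TR16-128.

Dragan, F. F. and Leitert, A. (2017). On the minimum eccentricity shortest path problem. *Theoretical Computer Science*, 694.

Fakcharoenphol, J., Rao, S., and Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69.

Guruswami, V., Lin, B., Ren, X., Sun, Y., and Wu, K. (2024). Parameterized Inapproximability Hypothesis under ETH. *STOC*; arXiv:2311.16587.

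Halperin, E. and Krauthgamer, R. (2003). Polylogarithmic inapproximability. *STOC*.

He, Z., Cheng, T. C. E., and Dong, J. (2026). When is heterogeneous distance-decay facility location tractable? A structural classification, exact methods, and a real-world study. arXiv:2607.16764.

Lochet, W., Ramanujan, M. S., and Saurabh, S. (2026). Directed disjoint shortest paths via guillotine cuts. arXiv:2611.36548.

Lund, C. and Yannakakis, M. (1994). On the hardness of approximating minimization problems. *Journal of the ACM*, 41.

Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.

Matsypura, D., Veremyev, A., Pasiliao, E. L., and Prokopyev, O. A. (2023). Finding the most degree-central walks and paths in a graph: Exact and heuristic approaches. *European Journal of Operational Research*, 308.

Phosavanh, J. and Matsypura, D. (2025). Centrality of shortest paths: Algorithms and complexity results. *INFORMS Journal on Computing*.

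Phosavanh, J. and Matsypura, D. (2026). Designing efficient and reachable routes: The $k$-step-central shortest path problem. arXiv:2606.14128.

Puerto, J., Ricca, F., and Scozzari, A. (2018). Extensive facility location problems on networks: An updated review. *TOP*, 26.

Rao, A. (2011). Parallel repetition in projection games and a concentration bound. *SIAM Journal on Computing*, 40.
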